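# Mixed Variable Bayesian Optimization with One Product Kernel for All Completely Monotone Frequency Modulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency modulated (FM) kernels let distances between continuous variables act on the graph spectrum of discrete variables. They were introduced to make Bayesian optimization (BO) more sample efficient than it is with product kernels. We determine how much can be gained by knowing the modulation. Our criterion is worst-case simple regret over the unit ball of a kernel bounded by one, with Gaussian noise, finite-precision continuous variables, and a given graph and lengthscales.

Consider the continuous modulating functions whose kernels are positive definite in every dimension, and are nonnegative and nonincreasing in the distance on every graph. These functions are completely monotone in the frequency. For each search space of $N$ points and each budget $T$, we construct one product kernel with which a two-round procedure is nearly minimax for all of these FM kernels at once. Its regret is at most the minimax regret plus $T^{-1/2}$, all multiplied by a factor polylogarithmic in $N$, $T$ and a condition number of the space.

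No algorithm has this property if complete monotonicity is weakened to monotonicity of a finite order $m\ge2$, such as the convexity in the original frequency modulation principle. Up to logarithms, the worst-case factor is then $(NT)^{\Theta(1/m)}$. The results concern sample efficiency, not running time.

## 1 Introduction

Many expensive black-box problems, such as choosing a network architecture together with its training hyperparameters, involve both discrete and continuous variables. To apply BO with a Gaussian process (GP) surrogate, one has to decide how the two types interact. The simplest choice is to multiply a kernel for one type by a kernel for the other.

Oh et al. [2021] argued that this choice is too restrictive. In their FM kernels, each graph frequency has its own dependence on the continuous distance. They also proposed the *frequency modulation principle*, a convexity condition meant to ensure that kernel values decrease with distance. Their experiments led to two conclusions: modeling the dependence improves sample efficiency, and the principle matters for this improvement.

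These conclusions leave a choice among infinitely many modulating functions, which can assign very different scales and smoothness to different frequencies. We therefore ask how many evaluations an algorithm saves by being told the right modulation, and how the principle affects the answer.

The principle first needs a repair. Convexity does not make the kernel decrease with distance, as a graph on eight vertices shows. The condition that works on every graph is complete monotonicity. The difference between these two conditions turns out to decide our question.

We work with simple regret on finite search spaces, and with modulations that are positive definite in every dimension. In this paper:

*(i)* We prove that one product kernel, built from the search space and the budget alone, is minimax up to polylogarithmic factors for all normalized completely monotone FM kernels on a given graph. The benchmark is the best adaptive algorithm that knows the true kernel. The graph is any connected weighted graph, and nothing is assumed about eigenfunctions or eigenvalue decay.

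*(ii)* We prove that under monotonicity of any finite order, every algorithm that does not know the modulation loses a polynomial factor on some search spaces. We determine the exponent up to a constant.

*(iii)* We derive the upper bounds from a general theorem on tensor products of linear families of kernels. Its loss is, up to logarithms, the square root of the dimension of the family, and this dependence is optimal.

## 2 Preliminaries

### 2.1 Bayesian Optimization and Minimax Regret

Let $\mathcal X$ be a set of $N$ points. A kernel is a positive semidefinite (PSD) matrix $k$ indexed by $\mathcal X$. Its reproducing kernel Hilbert space norm is $\|\cdot\|_k$. If $k\preceq k'$, then $\|g\|_{k'}\le\|g\|_k$. We call $k$ *normalized* if $k(x,x)\le1$ for all $x$.

An algorithm $\mathsf A$ makes $T\ge10$ evaluations $y_t=g(x_t)+\xi_t$ with independent standard Gaussian noise, and returns a point $\hat x$. It may be adaptive and randomized.

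**Definition 2.1 (Regret and loss).** Put
$$\mathcal R_T(\mathsf A,k)=\sup_{\|g\|_k\le1}\mathbb E\big[\max g-g(\hat x)\big],\qquad \mathcal R_T^*(k)=\inf_{\mathsf A}\mathcal R_T(\mathsf A,k).$$
The *loss* of $\mathsf A$ on a class $\mathcal K$ of kernels is
$$\mathcal L(\mathsf A,\mathcal K)=\sup_{k\in\mathcal K}\frac{\mathcal R_T(\mathsf A,k)}{\mathcal R_T^*(k)+T^{-1/2}}.$$

The algorithm in the denominator may depend on $k$, while $\mathsf A$ may not.

The GP posterior mean with kernel $B$ and noise variance $\sigma^2$ is the minimizer of $\sum_t(y_t-h(x_t))^2+\sigma^2\|h\|_B^2$. Let $M=\lceil\log_2T\rceil$.

**Definition 2.2 (Product procedure).** On $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_r$, a product procedure consists of a distribution $\pi_i$ and a kernel $B_i$ on each factor, and a list of $M+1$ noise variances. It runs in two rounds.

1. Evaluate $\lfloor T/2\rfloor$ independent draws from $\bigotimes_i\pi_i$. For each listed noise variance, take a maximizer of the posterior mean with kernel $\bigotimes_iB_i$.
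2. Evaluate each of these candidates $\lfloor T/(2M+2)\rfloor$ times, and return the one with the best average.

### 2.2 Kernels on mixed variables

The mixed search space is $\mathcal X=\mathcal C\times\mathcal V_1\times\dots\times\mathcal V_P$, where each factor has at least two points. The finite set $\mathcal C\subset\mathbb R^D$ holds the continuous variables at their working precision. It carries the distance $\|c-c'\|_\theta^2=\sum_j(c_j-c_j')^2/\theta_j^2$ with fixed lengthscales $\theta$. Each $\mathcal V_p$ is the vertex set of a connected weighted graph with Laplacian $L_p$.

The kernels of Oh et al. [2021] have the form
$$k\big((c,\mathbf v),(c',\mathbf v')\big)=\prod_{p=1}^P\big[f_p(L_p,\|c-c'\|_\theta)\big]_{v_p,v_p'},\tag{1}$$
where $f_p(\cdot,t)$ is applied to the eigenvalues of $L_p$. Their parameters $\alpha_p,\beta_p$ are absorbed into $f_p$. The case $P=1$ is their basic FM kernel, whose single graph may encode any number of discrete variables. The case $P>1$ is their scalable variant.

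For the squared distances in $\mathcal C$, and for the eigenvalues of each $L_p$, form the ratio of the largest value to the smallest nonzero value. Let $\kappa$ be the largest of these $P+1$ ratios.

## 3 Mixed Variable Bayesian Optimization with an Unknown Modulation

Call a continuous function $h$ on $[0,\infty)$ *$m$-monotone* if it is $C^m$ on $(0,\infty)$ and $(-1)^jh^{(j)}\ge0$ there for $0\le j\le m$. For $m=\infty$, this is complete monotonicity.

**Definition 3.1 (Modulating function of order $m$).** Let $2\le m\le\infty$. A continuous $f:[0,\infty)^2\to\mathbb R$ has order $m$ if it satisfies the following.

- **M1.** For each $\lambda$, the function $f(\lambda,\|c-c'\|)$ is a positive definite kernel in every dimension.
- **M2.** For each $t$, the function $f(\cdot,t)$ is $m$-monotone.
- **M3.** For $t_1<t_2$, the function $f(\cdot,t_1)-f(\cdot,t_2)$ is $m$-monotone.

Let $\mathcal K_m$ be the class of normalized kernels (1) in which every $f_p$ has order $m$.

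M1 makes (1) a kernel [Oh et al., 2021, Thm. 3.1]. Up to strictness and differentiability, M3 with $m=2$ is their frequency modulation principle.

Their ModLap function $(1+\beta\lambda+\alpha t^2)^{-1}$ has order $\infty$. So do the mixtures of $(1+\beta\lambda+\alpha t^\tau)^{-\rho}$, with $0<\tau\le2$, in their Proposition 1. Indeed, all of these are mixtures of the functions $e^{-a\lambda-bt^\tau}$.

**Theorem 3.1 (One product kernel suffices).** For every mixed search space and every $T\ge10$, there is a product procedure $\mathsf A$ on the factors $\mathcal C,\mathcal V_1,\dots,\mathcal V_P$ such that
$$\mathcal L(\mathsf A,\mathcal K_\infty)\le C_P\,(\log T)^{\frac{5P+2}2}(\log NT)^{\frac{P+2}2}(\log2\kappa)^{\frac{P+1}2}.$$
The constant $C_P$ depends only on $P$. In particular, for a single graph,
$$\mathcal L(\mathsf A,\mathcal K_\infty)\le C\,(\log T)^{7/2}(\log NT)^{3/2}\log2\kappa.\tag{2}$$

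*Proof.* See Supp. Sec. 5. ∎

Take a grid with $b$ bits per coordinate and one unweighted graph. Then $\log N$ and $\log\kappa$ are both $O\big(Db+\log|\mathcal V|+\log(\theta_{\max}/\theta_{\min})\big)$. Thus (2) is polynomial in the number of variables, even though the graph can be exponentially large.

The following subsections explain the hypothesis $m=\infty$, give the mechanism behind the theorem, and show that no finite order can replace it.

### 3.1 Complete Monotonicity of FM kernels

Theorem 3.2 of Oh et al. [2021] states that $h(L)$ is entrywise nonnegative whenever $h$ is nonnegative, strictly decreasing and convex. This statement is false. On the unweighted three-dimensional cube, the entry of $h(L)$ between opposite vertices is
$$\tfrac18\big(h(0)-3h(2)+3h(4)-h(6)\big).$$
For $h(\lambda)=\max(4-\lambda,0)+e^{-\lambda}$, this equals $\frac18\big((1-e^{-2})^3-2\big)<0$. Hence $f(\lambda,t)=h(\lambda)e^{-t^2}$ satisfies their conditions FM-P1 to FM-P3, yet its kernel increases with distance at that pair of vertices.

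The correct statement is a Laplacian version of a classical result of Micchelli and Willoughby [1979].

**Proposition 1.** A continuous $h$ makes $h(L)$ entrywise nonnegative on every connected weighted graph if and only if $h$ is completely monotone.

*Proof.* By Bernstein's theorem, a completely monotone $h$ is a nonnegative mixture of the functions $e^{-a\lambda}$. Each $e^{-aL}$ is entrywise nonnegative, which proves one direction.

Conversely, fix $x,\tau>0$ and $j\ge0$. Take the Cartesian product of a complete graph on $n$ vertices, with edge weights $x/n$, and $j$ single edges of weight $\tau/2$. Choose two vertices that agree in the first coordinate and differ in all the others. With $\nabla h(x)=h(x)-h(x+\tau)$, the corresponding entry of $h(L)$ is
$$2^{-j}\big(\tfrac1n\nabla^jh(0)+(1-\tfrac1n)\nabla^jh(x)\big).$$
Letting $n\to\infty$ gives $\nabla^jh(x)\ge0$. These inequalities characterize complete monotonicity [Widder, 1941, Ch. IV]. ∎

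So M2 and M3 with $m=\infty$ say exactly that the single-graph kernel is nonnegative and nonincreasing in the distance on every graph. This is the behavior that the original principle was meant to guarantee, and ModLap does have it.

### 3.2 Product Kernels for Linear Families

For a distribution $\pi$, let $D_\pi$ be its diagonal matrix and put $K_\pi=D_\pi^{1/2}KD_\pi^{1/2}$. The effective dimension of a kernel $K$ is
$$\mathsf d(K)=\max_\pi\operatorname{tr}K_\pi(I+K_\pi)^{-1}.$$

**Theorem 3.2.** Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_r$ be finite, with $r\ge2$, and let $T\ge10$. For each $i$, let $\mathcal S_i$ be a linear space of symmetric matrices on $\mathcal X_i$ that contains the identity. Put $J=\prod_i\dim\mathcal S_i$.

There is a product procedure $\mathsf A$ with the following property. For every normalized kernel $k$ within operator norm $1/T$ of $\bigotimes_i\mathcal S_i$,
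$$\mathcal R_T(\mathsf A,k)\le C_r(\log T)^{\frac{5r-3}2}\sqrt{J\log NT}\,\sqrt{\frac{\mathsf d(Tk)+1}T}.\tag{3}$$
The last factor is at most $12\big(\mathcal R_T^*(k)+T^{-1/2}\big)$.

*Proof.* See Supp. Secs. 1–4. ∎

A special case conveys the idea. Suppose $k$ is diagonal in a product Fourier basis, and its eigenvalues decrease in both indices $a,b\ge1$. If only $n$ eigenvalues exceed the noise level, their indices lie in the hyperbolic cross $\{ab\le n\}$. This set has $O(n\log 2n)$ elements and is a level set of a product spectrum.

In general, the kernels of a family share no eigenbasis, no ordering of frequencies and no optimal design. The proof constructs a substitute for each. A determinant maximization gives, on each factor and at each scale, one kernel that bounds the whole family in a way that survives tensor products. A recursion from fine to coarse scales turns these kernels into nested subspaces with uniform error bounds. Finally, least squares on their hyperbolic crosses is a limit of GP regression with a single product kernel.

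The factor $\sqrt J$ cannot be improved in general, even by algorithms that are not product procedures (Supp. Sec. 6).

### 3.3 Frequency Modulation of Finite Order

**Theorem 3.3 (The cost of an unknown modulation).** Let $P=1$ and $2\le m<\infty$.

(a) For every mixed search space and every $T\ge10$, some product procedure satisfies
$$\mathcal L(\mathsf A,\mathcal K_m)\le C\,(NT)^{\frac1{m-1}}(\log T)^{7/2}(\log NT)^{3/2}\log2\kappa.$$

(b) For arbitrarily large $T$, there is a search space with $D=1$ and $\kappa\le N\le T$ on which **every** algorithm satisfies
$$\mathcal L(\mathsf A,\mathcal K_m)\ge c_m\,(NT)^{\frac1{2m+12}}(\log T)^{-9/2}.$$
Here $c_m>0$ depends only on $m$. The kernels used also satisfy FM-P1 to FM-P3 of Oh et al. [2021].

*Proof.* See Supp. Secs. 5 and 6. ∎

A modulation of finite order can hide a short lengthscale at a single graph frequency. An algorithm that knows the kernel searches only there, while any other algorithm must search all frequencies. Complete monotonicity rules this out.

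### 3.4 Scope of the results

**Other modulations.** The upper bounds use only M1 and M2. They therefore also cover the ModDif kernel of Oh et al. [2021].

**Many graphs.** The logarithmic exponent in Theorem 3.1 grows with $P$. The theorem is informative for one graph, or a few graphs, of any size. We do not determine the optimal loss for many small graphs with separate unknown modulations.

**What is fixed.** The graphs and the ratios between lengthscales are given. A common rescaling of the lengthscales is absorbed into the modulation and need not be known.

**Practice.** We give no efficient way to compute the product kernel, and we do not analyze expected improvement. Logarithmic factors can matter at a few hundred evaluations, so the results do not contradict the speedups that Oh et al. [2021] observed.

## 4 Related work

Kernels on mixed variables have been built from sums and products [Krause and Ong, 2011; Ru et al., 2020], from additive diffusion kernels [Deshwal et al., 2021] and by frequency modulation [Oh et al., 2021]. Wan et al. [2021] bound the information gain of a known sum-and-product kernel in terms of the number of discrete configurations. Doumont et al. [2025] show that several categorical kernels are in fact the same kernel. The kernels in $\mathcal K_\infty$ are different and have different minimax regrets, yet one surrogate serves them all.

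For a known kernel, regularized experimental design gives regret bounds through the effective dimension [Camilleri et al., 2021]. Ma and Scarlett [2026] prove a nearly matching lower bound on cumulative regret for general kernels. Our Lemma 3 is their argument adapted to simple regret.

For an unknown kernel, Liu and Singh [2023] show that adapting to smoothness has an unavoidable cost in cumulative regret. This is one reason we use simple regret. Selecting among candidates by fresh evaluations is a known device [Shang et al., 2019]. The difficulty here is to reduce an infinite-dimensional class of modulations to $O(\log T)$ candidates.

Our surrogate is misspecified, since the objective need not have small norm under the product kernel. General bounds multiply the approximation error by the square root of the information gain [Bogunovic and Krause, 2021]. In the offline setting, Maran and Szepesvári [2026] reduce this factor to polylogarithmic for Fourier-diagonal product kernels with monotone spectra. Our bounds need no assumption on eigenfunctions.

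The closest idea in approximation theory is the universality of hyperbolic crosses for anisotropic periodic smoothness classes [Temlyakov, 1988; Dũng et al., 2018], which builds on the construction of Smolyak [1963]. Sparse kernel approximation for a given product kernel is studied by Griebel et al. [2025]. Theorem 3.2 establishes such universality on arbitrary finite sets, for arbitrary linear families, and against adaptive noisy optimization.

Our determinant argument is modeled on Lewis [1978] and on barycentric spanners [Awerbuch and Kleinberg, 2008]. The least squares step follows Cohen et al. [2013].

## 5 Conclusion

We measured the value of knowing the frequency modulation in terms of minimax simple regret on finite mixed spaces with a given graph and distance.

For completely monotone modulations that are valid in every dimension, this knowledge is worth at most a polylogarithmic factor. One product kernel with a tuned noise variance competes with all of them. Under any finite order of monotonicity, the same knowledge can be worth a polynomial factor.

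The repaired frequency modulation principle thus has a statistical consequence. The condition that makes FM kernels behave as similarity measures on every graph also makes it unnecessary, up to logarithms, to know which of them is correct.

---

# Supplementary Material

Throughout, $\|g\|_\pi^2=\sum_x\pi(x)g(x)^2$.

## 1 Effective dimension and minimax regret

We use the following properties of $\mathsf d$.

- It is monotone in the PSD order, because $K(I+K)^{-1}=I-(I+K)^{-1}$.
- It is subadditive, because $\operatorname{tr}K(I+K+K')^{-1}\le\operatorname{tr}K(I+K)^{-1}$.
- $\mathsf d(aK)\le a\,\mathsf d(K)$ for $a\ge1$.
- $\mathsf d(K)\le\min\{\operatorname{rank}K,\ \max_xK(x,x)\}$.

The first lemma is a regularized form of the theorem of Kiefer and Wolfowitz [1960].

**Lemma 1.** Write $K(x,x')=\phi_x^\top\phi_{x'}$, and let $\pi$ maximize $\log\det(I+K_\pi)$. Put
$$\Sigma=\sum_x\pi(x)\phi_x\phi_x^\top,\qquad V=I+\Sigma,\qquad s=\operatorname{tr}K_\pi(I+K_\pi)^{-1}.$$
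Then $\phi_x^\top V^{-1}\phi_x\le s$ for all $x$, with equality on the support of $\pi$. Moreover,
$$s\le\mathsf d(K)\le2s,\qquad\|g\|_\infty^2\le s\big(\|g\|_K^2+\|g\|_\pi^2\big)$$
for every $g$ in the space of $K$.

*Proof.* The objective equals $\log\det V$. Its partial derivatives in $\pi$ are $\phi_x^\top V^{-1}\phi_x$, and their $\pi$-average is $s$. The first claim is therefore the optimality condition on the simplex.

If $g(x)=w^\top\phi_x$ with $|w|=\|g\|_K$, then Cauchy–Schwarz gives $g(x)^2\le s\,w^\top Vw$. This is the last inequality.

The bound $s\le\mathsf d(K)$ holds by definition. If $\Sigma'$ comes from any other distribution, then
$$\operatorname{tr}\Sigma'(I+\Sigma')^{-1}\le\operatorname{tr}(\Sigma+\Sigma')(V+\Sigma')^{-1}\le\operatorname{tr}(\Sigma+\Sigma')V^{-1}\le2s.\qquad∎$$

**Lemma 2.** Let $g$ be a random function with $\max g\ge\Delta>0$ and $\mathbb E\,g(x)^2\le1/T$ for every $x$. If $T\Delta^2\ge16$, then every algorithm has expected regret at least $\Delta/8$.

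*Proof.* Let $\mathbb P_1$ be the joint law of $g$ and a run of the algorithm on $g$. Under $\mathbb P_0$, run the algorithm on the zero function and draw $g$ independently. Then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\tfrac12\sum_t\mathbb E_0\,g(x_t)^2\le\tfrac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. By Markov's inequality, $\mathbb P_0(g(\hat x)>\Delta/2)\le4/(T\Delta^2)\le1/4$. So under $\mathbb P_1$, the regret is at least $\Delta/2$ with probability at least $1/4$. ∎

**Lemma 3** (after Ma and Scarlett [2026]). Every kernel satisfies $\mathsf d(Tk)\le32+128\,T\,\mathcal R_T^*(k)^2$.

*Proof.* Apply Lemma 1 to $K=Tk$. If $s<16$, we are done. Otherwise draw $z\sim\pi$ and set
$$g(x)=(sT)^{-1/2}\phi_z^\top V^{-1}\phi_x.$$
Then $\|g\|_k^2\le\phi_z^\top V^{-2}\phi_z/s\le1$ and $g(z)=\sqrt{s/T}$. Also
$$\mathbb E\,g(x)^2=\frac{\phi_x^\top V^{-1}\Sigma V^{-1}\phi_x}{sT}\le\frac1T.$$
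Lemma 2 gives $\mathcal R_T^*(k)\ge\frac18\sqrt{s/T}$, and $\mathsf d(Tk)\le2s$ finishes the proof. ∎

This proves the last sentence of Theorem 3.2.

## 2 Envelopes of a linear family

Fix $\delta\in(0,1]$.

**Lemma 4.** Let $\mathcal S$ be a $J$-dimensional space of symmetric matrices on a finite set, with $I\in\mathcal S$. For every real $n>0$ there are a matrix $A=A(n)\succ0$ in $\mathcal S$ and a distribution $\pi$ with the following properties.

(a) $\mathsf d(A)\le2n$, and $\|g\|_\infty^2\le n(\|g\|_A^2+\|g\|_\pi^2)$ for all $g$.

(b) Define
$$W=D_\pi^{1/2}(I+A_\pi)^{-1}D_\pi^{1/2},\qquad\Psi(H)=\frac Jn\operatorname{tr}\big((W+\delta I)H\big)\,A.$$
For every space $\mathcal S'$ of symmetric matrices and every PSD $K\in\mathcal S\otimes\mathcal S'$, we have $K\preceq(\Psi\otimes\mathrm{id})(K)$.

*Proof.* Let $\gamma(A)=\max_\pi\log\det(I+A_\pi)$. Over PSD matrices $H_1,\dots,H_J\in\mathcal S$, maximize
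$$\frac nJ\log\big|\det(H_1,\dots,H_J)\big|-\gamma(A)-\delta\operatorname{tr}A,\qquad A=\sum_jH_j.$$
Here the determinant is that of the coordinates of the $H_j$ in a fixed basis of $\mathcal S$.

Since $I\in\mathcal S$, the PSD elements span $\mathcal S$, so the objective is finite somewhere. It is upper semicontinuous and at most $n\log\operatorname{tr}A-\delta\operatorname{tr}A+\text{const}$. Hence the maximum is attained, and the maximizing $H_j$ form a basis. A null vector of $A$ is annihilated by every $H_j$, and therefore by $I$. Thus $A\succ0$.

The function
$$\log\det(I+A_\pi)=\log\det A+\log\det(A^{-1}+D_\pi)$$
is strictly concave in $\pi$, so it has a unique maximizer $\pi$. By Danskin's theorem, $\gamma$ is differentiable at $A$ with gradient $W$.

Scale all the $H_j$ by a common factor. Stationarity gives $\operatorname{tr}((W+\delta I)A)=n$. Thus $s=\operatorname{tr}(WA)\le n$, and Lemma 1 gives (a).

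Next let $H=\sum_jb_jH_j$ be PSD. Replacing one $H_j$ by $H_j+\tau H$, with $\tau>0$, multiplies the determinant by $1+\tau b_j$. Optimality at $\tau=0$ gives
$$b_j\le\frac Jn\operatorname{tr}\big((W+\delta I)H\big)\qquad\text{for every }j.\tag{4}$$

For (b), write $K=\sum_jH_j\otimes Y_j$ and put
$$Y=\frac Jn\sum_j\operatorname{tr}\big((W+\delta I)H_j\big)Y_j.$$
For every vector $y$, the matrix $\sum_j(y^\top Y_jy)H_j$ is a compression of $K$, so it is PSD. Applying (4) to it gives $Y_j\preceq Y$ for each $j$. Since the $H_j$ are PSD,
$$K\preceq A\otimes Y=(\Psi\otimes\mathrm{id})(K).\qquad∎$$

Now take $\mathcal S_1,\dots,\mathcal S_r$ and $J=\prod_i\dim\mathcal S_i$ as in Theorem 3.2. Write $A_i(n)$ for the matrix that Lemma 4 gives on factor $i$.

**Lemma 5.** Let $K\in\bigotimes_i\mathcal S_i$ be PSD with $2^r\delta\operatorname{tr}K\le1$. If $\prod_in_i>J(\mathsf d(K)+1)$, then $K\preceq\bigotimes_iA_i(n_i)$.

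*Proof.* Let $A=\bigotimes_iA_i(n_i)$. Let $\pi_i$ and $W_i$ be the associated objects from Lemma 4, and put $\pi=\bigotimes_i\pi_i$.

Apply Lemma 4(b) to each factor in turn. Every intermediate matrix lies in $\bigotimes_i\mathcal S_i$ and dominates $K$, so it is PSD. The result is
$$K\preceq aA,\qquad a=\frac J{\prod_in_i}\operatorname{tr}\Big(K\bigotimes_i(W_i+\delta I)\Big).$$

Suppose $a>1$. We have
$$\bigotimes_i\big(I+A_i(n_i)_{\pi_i}\big)\succeq I+A_\pi\succeq I+K_\pi/a,$$
and therefore
$$\operatorname{tr}\Big(K\bigotimes_iW_i\Big)\le\operatorname{tr}K_\pi(I+K_\pi/a)^{-1}\le a\,\mathsf d(K).$$
Since $0\preceq W_i\preceq I$, we also have $\bigotimes_i(W_i+\delta I)\preceq\bigotimes_iW_i+2^r\delta I$. Consequently
$$a\le\frac{J\,(a\,\mathsf d(K)+1)}{\prod_in_i}<a,$$
which is a contradiction. ∎

## 3 Nested subspaces on one factor

The envelopes $A(n)$ need not commute. The next lemma nevertheless extracts from them one design and one chain of subspaces.

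**Lemma 6.** Let $A(2^j)$, for $-1\le j\le M$, be given by Lemma 4, and put $\Lambda=5(M+2)^{3/2}$. There are a distribution $\pi$ of full support and $\pi$-orthogonal projections $Q_{-1}=0,\ Q_0,\dots,Q_M,\ Q_{M+1}=I$ with nested, increasing ranges such that, for $-1\le j\le M$ and all $g$,
$$\|(I-Q_j)g\|_\pi\le\sqrt2\,\|g\|_{A(2^j)},\tag{5}$$
$$\|(I-Q_j)g\|_\infty\le\Lambda2^{j/2}\|g\|_{A(2^j)},\tag{6}$$
$$\|Q_jg\|_\infty\le\Lambda2^{j/2}\|g\|_\pi.\tag{7}$$

*Proof.* Lemma 4(a) with $n=1/2$ gives $\|g\|_\infty^2\le\frac12\|g\|_{A(1/2)}^2+\frac12\|g\|_\infty^2$. Hence $\|g\|_\infty\le\|g\|_{A(1/2)}$, which settles $j=-1$.

**The design.** For $0\le j\le M$, put $\Gamma_j=\sum_{l=0}^j2^{-l}A(2^l)$. The norms $\|g\|_{\Gamma_j}$ decrease with $j$, and
$$\|g\|_{\Gamma_j}\le2^{j/2}\|g\|_{A(2^j)}.$$
Subadditivity and scaling give $\mathsf d(2^j\Gamma_j)\le2(j+1)2^j$.

Apply Lemma 1 to each kernel $2^j\Gamma_j$. Let $\pi$ be the average of the resulting $M+1$ designs and the uniform distribution. With $\alpha=\sqrt2(M+2)$, we obtain
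$$\|g\|_\infty^2\le\alpha^2\big(\|g\|_{\Gamma_j}^2+2^j\|g\|_\pi^2\big)\qquad(0\le j\le M).\tag{8}$$

**The projections.** Proceed downward from $j=M$. Regard $Q_{j+1}$ as a map from the space with norm $\|\cdot\|_{\Gamma_j}$ to $L^2(\pi)$. Take its singular value decomposition and keep the singular values larger than $2^{-j/2}$.

Let $Q_j$ be the $\pi$-orthogonal projection onto the kept left singular vectors. Let $F_j$ be the $\Gamma_j$-orthogonal projection onto the kept right singular vectors. The range of $Q_j$ lies in that of $Q_{j+1}$, and
$$Q_j=Q_jQ_{j+1}=Q_{j+1}F_j,\qquad\|(Q_{j+1}-Q_j)g\|_\pi\le2^{-j/2}\|g\|_{\Gamma_j}.$$
Summing over the orthogonal increments gives
$$\|(I-Q_j)g\|_\pi^2\le\sum_{l=j}^M2^{-l}\|g\|_{\Gamma_l}^2\le2^{1-j}\|g\|_{\Gamma_j}^2.\tag{9}$$
This proves (5).

**Proof of (6).** Let $e_j$ be the norm of $I-Q_j$ from $\|\cdot\|_{\Gamma_j}$ to $\|\cdot\|_\infty$, and let $e_{M+1}=0$.

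Put $u=(I-F_j)g$. Then $Q_ju=0$, so (8) and (9) give $\|u\|_\infty\le\sqrt3\alpha\|u\|_{\Gamma_j}$. Moreover,
$$(I-Q_j)g=u+(I-Q_{j+1})F_jg.$$
The uniform norm of this function is at most $\sqrt3\alpha\|u\|_{\Gamma_j}+e_{j+1}\|F_jg\|_{\Gamma_j}$. The functions $u$ and $F_jg$ are $\Gamma_j$-orthogonal, so $e_j^2\le3\alpha^2+e_{j+1}^2$. Thus $e_j\le\alpha\sqrt{3(M+1)}\le\Lambda/2$, which proves (6).

**Proof of (7).** Let $h$ lie in the range of $Q_j$. By construction, $h=Q_{j+1}g$ for some $g$ with $\|g\|_{\Gamma_j}\le2^{j/2}\|h\|_\pi$.

For $j<M$, inequality (9) at level $j+1$ gives $\|g-h\|_\pi\le\|h\|_\pi$. For $j=M$ we have $g=h$. In both cases $\|g\|_\pi^2\le2\|h\|_\pi^2$ by orthogonality. Now (8) yields
$$\|h\|_\infty\le\|g\|_\infty+\|g-h\|_\infty\le(\sqrt3\alpha+e_{j+1})2^{j/2}\|h\|_\pi\le\Lambda2^{j/2}\|h\|_\pi.\qquad∎$$

## 4 Regret of the product procedure

We prove (3). In this section, $\lesssim$ hides constants that depend only on $r$. For an integer vector $\mathbf j$, we write $|\mathbf j|$ for the sum of its entries.

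### 4.1 Construction

Set $\delta=(2^{r+1}NT)^{-1}$. Apply Lemmas 4 and 6 to each factor, obtaining a design $\pi_i$ and projections $Q_j^i$ from Lemma 6. Put $\pi=\bigotimes_i\pi_i$ and
$$\Delta_j^i=Q_j^i-Q_{j-1}^i,\qquad\Delta_{\mathbf j}=\bigotimes_i\Delta^i_{j_i},\qquad\Pi_q=\sum_{|\mathbf j|\le q}\Delta_{\mathbf j},$$
where $\mathbf j\in\{0,\dots,M+1\}^r$ and $0\le q\le M$. The $\Delta_{\mathbf j}$ are mutually orthogonal projections in $L^2(\pi)$, and they sum to $I$.

For a large number $R$, define kernels and noise variances by
$$B_i=\sum_{j=0}^{M+1}R^{-j}\Delta_j^iD_{\pi_i}^{-1},\qquad\sigma_q^2=R^{-q-1/2}.$$
Here $\Delta_j^iD_{\pi_i}^{-1}$ is the PSD kernel $\sum_a\psi_a(x)\psi_a(x')$ of a $\pi_i$-orthonormal basis of the range of $\Delta_j^i$.

Let $T'=\lfloor T/2\rfloor$. The posterior mean $\mu_q$ for the kernel $\bigotimes_iB_i$ and the variance $\sigma_q^2$ minimizes
$$\sum_{t\le T'}(y_t-h(x_t))^2+\sum_{\mathbf j}R^{|\mathbf j|-q-1/2}\|\Delta_{\mathbf j}h\|_\pi^2.$$

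Suppose the inputs determine a unique least squares fit $\hat g_q$ in the range of $\Pi_q$. Comparison with $h=0$ gives $\|(I-\Pi_q)\mu_q\|_\pi\le R^{-1/4}\|y\|_2$. On the range of $\Pi_q$, the penalty weights are at most $R^{-1/2}$. So as $R\to\infty$, the normal equations for $\Pi_q\mu_q$ converge to those for $\hat g_q$, and $\mu_q\to\hat g_q$.

Both fits are linear in $y$, and there are finitely many input sequences and values of $q$. We can therefore fix $R$, independently of $k$ and $g$, so that
$$\|\mu_q-\hat g_q\|_\infty\le\|y\|_2/T\tag{10}$$
whenever $\hat g_q$ is unique. This completes the definition of the procedure.

### 4.2 Approximation error

Let $k$ be as in the theorem, and let $\|g\|_k\le1$. Let $q$ be the least integer with $2^q\ge2^rJ(\mathsf d(Tk)+3)$, and put
$$\varepsilon=M^{(5r-3)/2}\sqrt{2^q\log(NT)/T}.$$
We must show that the expected regret is $\lesssim\varepsilon$. Since $\|g\|_\infty\le1$, we may assume that $\varepsilon$ is below a small constant depending on $r$. In particular, $q\le M$.

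Choose $\tilde k\in\bigotimes_i\mathcal S_i$ within operator norm $1/T$ of $k$, and put $K=T\tilde k+I$. Then $K\in\bigotimes_i\mathcal S_i$ and $Tk\preceq K\preceq Tk+2I$. Hence $\mathsf d(K)\le\mathsf d(Tk)+2$ and $\operatorname{tr}K\le2NT$. Lemma 5 shows that
$$\|g\|_{\bigotimes_iA_i(2^{l_i})}\le T^{-1/2}\qquad\text{whenever }|\mathbf l|>q-r.\tag{11}$$

Put $E_l^i=I-Q_l^i$, so that $\Delta_j^i=E_{j-1}^i-E_j^i$ and $E^i_{M+1}=0$. Expanding $\sum_{|\mathbf j|>q}\Delta_{\mathbf j}$ gives
$$I-\Pi_q=\sum_{\mathbf l\in\{-1,\dots,M\}^r}a_{\mathbf l}\bigotimes_iE^i_{l_i},\qquad a_{\mathbf l}=\sum_{\substack{\mathbf e\in\{0,1\}^r\\\mathbf l+\mathbf e\ge0}}(-1)^{r-|\mathbf e|}\,\mathbf 1\big[|\mathbf l+\mathbf e|>q\big].$$

If $|\mathbf l|\le q-r$, all the indicators vanish. If $|\mathbf l|>q$, they all equal one, and the signs cancel along any coordinate with $l_i\ge0$. Thus only the terms with $q-r<|\mathbf l|\le q$ remain. There are at most $r(M+2)^{r-1}$ of them, and $|a_{\mathbf l}|\le2^r$.

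Norms of operators between Hilbert spaces multiply under tensor products. This applies to the operators in (5). It also applies to the functionals obtained by evaluating (6) and (7) at a point. By (11), the residual $\rho=(I-\Pi_q)g$ therefore satisfies
$$\|\rho\|_\pi\lesssim\frac{M^{r-1}}{\sqrt T},\qquad\|\rho\|_\infty\lesssim M^{r-1}\Lambda^r\sqrt{\frac{2^q}T}\lesssim\varepsilon.\tag{12}$$
The last step uses $M\lesssim\log NT$.

Let $\psi(x)$ be the vector of values at $x$ of a $\pi$-orthonormal basis of the range of $\Pi_q$. By (7),
$$Z:=\max_x\|\psi(x)\|_2^2\le\sum_{|\mathbf j|\le q}\Lambda^{2r}2^{|\mathbf j|}\lesssim M^{4r-1}2^q=\frac{\varepsilon^2\,T\,M^{2-r}}{\log NT}.\tag{13}$$

### 4.3 Estimation and selection

Let $G=\frac1{T'}\sum_t\psi(x_t)\psi(x_t)^\top$, so that $\mathbb EG=I$. The matrix Chernoff inequality [Tropp, 2012] gives
$$\mathbb P(G\not\succeq I/2)\le Ne^{-T'/(8Z)}\le1/T,$$
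by (13) and the smallness of $\varepsilon$. This event contributes at most $2/T$ to the regret.

When $G\succeq I/2$, the least squares fit is unique, and
$$\hat g_q(x)-\Pi_qg(x)=\psi(x)^\top G^{-1}\frac1{T'}\sum_t\psi(x_t)\xi_t+\psi(x)^\top G^{-1}b,\qquad b=\frac1{T'}\sum_t\psi(x_t)\rho(x_t).$$

Given the inputs, the first term is a centered Gaussian with variance at most $2Z/T'$. Its expected uniform norm is $\lesssim\sqrt{Z\log(2N)/T}\lesssim\varepsilon$.

The summands of $b$ are independent. They have mean zero because $\rho$ is $\pi$-orthogonal to the range of $\Pi_q$. Hence $\mathbb E\|b\|_2^2\le Z\|\rho\|_\pi^2/T'$. The second term is at most $2\sqrt Z\|b\|_2$ in absolute value. By (12) and (13), the expectation of this bound is $\lesssim M^{r-1}Z/T\lesssim\varepsilon^2$.

Finally, $\mathbb E\|y\|_2\le\sqrt T$, so (10) contributes at most $T^{-1/2}$. Together with (12), these estimates give
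$$\mathbb E\big[\|\mu_q-g\|_\infty\,\mathbf 1[G\succeq I/2]\big]\lesssim\varepsilon.$$

A maximizer of $\mu_q$ has regret at most $2\|\mu_q-g\|_\infty$. So candidate $q$ has expected regret $\lesssim\varepsilon$. The second round adds at most twice the largest error among the $M+1$ averages. In expectation, this is $\lesssim\sqrt{M\log M/T}\lesssim\varepsilon$. Theorem 3.2 follows. ∎

## 5 Linear families approximating FM kernels

**Lemma 7.** Let $a>0$, $\kappa\ge1$, $0<\eta\le1/2$ and $2\le m\le\infty$. There is a linear space of functions on $\{0\}\cup[a,\kappa a]$ that approximates every $m$-monotone $h$ with uniform error at most $\eta h(0)$. Its dimension is at most
$$C\,\eta^{-1/(m-1)}\log(1/\eta)\log2\kappa,$$
where the power of $\eta$ is read as one for $m=\infty$.

*Proof.* First let $m$ be finite. Expand $h(y)$ around a point $x>y>0$, with remainder of order $m$. Every term is nonnegative. Letting $y\to0$ gives
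$$|h^{(m-1)}(x)|\le(m-1)!\,h(0)/x^{m-1}.$$
Put $\tau=\eta^{1/(m-1)}$. On $[x,(1+\tau)x]$, the Taylor polynomial of degree $m-2$ then has error at most $\eta h(0)$.

At most $1+2\tau^{-1}\log\kappa$ such intervals cover $[a,\kappa a]$. Take the piecewise polynomials on these intervals, with a free value at zero. This space has dimension at most
$$1+(m-1)(1+2\tau^{-1}\log\kappa).$$
This proves the claim for $m\le m_0:=1+\lceil\log(1/\eta)\rceil$. For larger $m$, use the space for $m_0$, which has $\tau\ge1/e$. ∎

**Proof of Theorems 3.1 and 3.3(a).** Let $r=P+1$ and $\eta=(rN^2T)^{-1}$. Define the following spaces.

- $\mathcal S_0$ is spanned by $I$ and the matrices $[h(\|c-c'\|_\theta^2)]_{c,c'}$. Here $h$ ranges over the space of Lemma 7 for order $\infty$, on a set containing the squared distances.
- $\mathcal S_p$, for $1\le p\le P$, is spanned by $I$ and the matrices $h(L_p)$. Here $h$ ranges over the space of Lemma 7 for order $m$, on a set containing the spectrum of $L_p$.

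None of these spaces depends on the modulating functions.

Let $k\in\mathcal K_m$ be nonzero. Rescale the $f_p$ so that each factor in (1) is normalized. View $k$ as a tensor with one symmetric matrix index for each factor of $\mathcal X$. A *slice* along a factor is the matrix obtained by fixing both arguments in all the other factors.

*Slices along $\mathcal C$.* Expand each factor of (1) in the orthonormal eigenvectors $U^p$ of $L_p$. As a function of $u=\|c-c'\|_\theta^2$, a slice is $\sum_{\mathbf i}w_{\mathbf i}h_{\mathbf i}(u)$, where
$$w_{\mathbf i}=\prod_pU^p_{v_p,i_p}U^p_{v_p',i_p},\qquad h_{\mathbf i}(u)=\prod_pf_p(\lambda^p_{i_p},\sqrt u).$$
By Schoenberg [1938], M1 makes each $f_p(\lambda,\sqrt u)$ completely monotone in $u$. Hence so is each $h_{\mathbf i}$. Cauchy–Schwarz and normalization give $\sum_{\mathbf i}|w_{\mathbf i}|h_{\mathbf i}(0)\le1$. So the slice is entrywise within $\eta$ of $\mathcal S_0$.

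*Slices along $\mathcal V_p$.* Such a slice is $w\,f_p(L_p,t)$ with $|w|\le1$. The constant eigenvector contributes $f_p(0,0)/|\mathcal V_p|$ to each diagonal entry of $f_p(L_p,0)$. Thus $f_p(0,t)\le f_p(0,0)\le N$. By M2 and Lemma 7, the slice is within $N\eta$ of $\mathcal S_p$ in operator norm, and hence entrywise.

Let $\mathsf P_i$ project all slices along factor $i$ onto $\mathcal S_i$, orthogonally in the Frobenius norm. Since $k$ has $N^2$ entries, $\|k-\mathsf P_ik\|_F\le N^2\eta$. These projections commute, and telescoping gives
$$\|k-\mathsf P_0\cdots\mathsf P_Pk\|_F\le rN^2\eta=1/T.$$

Theorem 3.2 therefore applies to all of $\mathcal K_m$ with one procedure. For $m=\infty$ we have $J\le C_P(\log NT\cdot\log2\kappa)^{P+1}$, which gives Theorem 3.1. For $P=1$ and finite $m$, the bound on $J$ gains a factor $(2N^2T)^{1/(m-1)}\le(NT)^{2/(m-1)}$. This gives Theorem 3.3(a). ∎

## 6 Lower bounds

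### 6.1 Proof of Theorem 3.3(b)

**Search space.** Let $n\ge6$, $\mathcal C=\{1/n,2/n,\dots,1\}$ and $\theta=1$. Take the complete graph on the $2n$ vertices $(i,\pm)$, $1\le i\le n$, with all weights $1/(2n)$. Add the weight $i/(2n)$ to the edge between $(i,+)$ and $(i,-)$.

The vector $u_i=(\mathbf 1_{(i,+)}-\mathbf 1_{(i,-)})/\sqrt2$ is an eigenvector of $L$ with eigenvalue $1+i/n$. All remaining eigenvalues are $0$ or $1$. We have $N=2n^2$ and $\kappa\le n^2$.

**Kernels.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(-1,1)$, with $\varphi(0)=1$. Put
$$\epsilon=\frac{n^{-m-2}}{100\max_{j\le m}\|\varphi^{(j)}\|_\infty},\qquad T=\lfloor4n^2/\epsilon\rfloor,$$
and, for $1\le i\le n$,
$$f_i(\lambda,t)=\tfrac12e^{-\lambda-t^2}+\epsilon\,\varphi\big(n(\lambda-1)-i\big)\,e^{-2n^2t^2}.$$

For fixed $\lambda$, this is a nonnegative combination of Gaussians, so M1 holds.

Write $u=t^2$ and apply $(-\partial_\lambda)^j(-\partial_u)^e$, with $0\le j\le m$ and $e\in\{0,1\}$. The second summand vanishes for $\lambda\ge3$, and elsewhere contributes at most $e^{-u}/50$ in absolute value. For $\lambda\le3$, the first summand contributes at least $e^{-3-u}/2>e^{-u}/50$. All these derivatives are therefore strictly positive. This gives M2 and M3 with strict inequalities, and hence also FM-P1 to FM-P3.

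Let $G_a(c,c')=e^{-a(c-c')^2}$. The FM kernel of $f_i$ is
$$k_i=\tfrac12G_1\otimes e^{-L}+\epsilon\,G_{2n^2}\otimes u_iu_i^\top.$$
It is normalized, so $k_i\in\mathcal K_m$.

**Regret when $i$ is known.** The second summand of $k_i$ has rank at most $n$. For the first, use
$$G_1(c,c')=e^{-c^2-c'^2}\sum_{j\ge0}\frac{(2cc')^j}{j!}.$$
This writes $G_1$ as a kernel of rank $O(\log T)$ plus a kernel with diagonal at most $1/T$. Thus $\mathsf d(Tk_i)=O(n\log T)$.

Apply (3) with the spaces $\operatorname{span}\{I,G_1,G_{2n^2}\}$ and $\operatorname{span}\{I,e^{-L},u_iu_i^\top\}$. Since $N\le T$,
$$\mathcal R_T^*(k_i)+T^{-1/2}\le C(\log T)^{9/2}\sqrt{n/T}.\tag{14}$$

**Regret when $i$ is unknown.** The off-diagonal row sums of $G_{2n^2}$ are at most $2\sum_{j\ge1}e^{-2j^2}<1/2$. Hence $G_{2n^2}\succeq I/2$. For $c\in\mathcal C$, the function
$$g_{c,i}=\sqrt{\epsilon/2}\;\mathbf 1_c\otimes u_i$$
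satisfies $g_{c,i}g_{c,i}^\top\preceq k_i$, and so $\|g_{c,i}\|_{k_i}\le1$.

These $n^2$ functions have disjoint supports. Their nonzero values are $\pm\Delta$, with $\Delta=\sqrt\epsilon/2$. Choose one of them uniformly at random. Then
$$\mathbb E\,g(x)^2=\frac\epsilon{4n^2}\le\frac1T,\qquad T\Delta^2\ge\frac{n^2}2\ge16.$$
By Lemma 2, every algorithm has $\max_i\mathcal R_T(\mathsf A,k_i)\ge n/(12\sqrt T)$.

Dividing by (14) gives a loss of at least $c\sqrt n\,(\log T)^{-9/2}$. Since $NT\le C_mn^{m+6}$, the theorem follows. ∎

### 6.2 Optimality of the factor $\sqrt J$

Let every $\mathcal S_i$ be the space of diagonal matrices, so that $J=N$. Suppose $16\le N\le T$.

The family contains each kernel $k_x=\mathbf 1_x\mathbf 1_x^\top$. An algorithm that knows $x$ only has to estimate the sign of $g(x)$. Thus $\mathcal R_T^*(k_x)=O(T^{-1/2})$.

Now apply Lemma 2 to $g=\sqrt{N/T}\,\mathbf 1_x$ with $x$ uniform. Every algorithm has regret at least $\frac18\sqrt{N/T}$ for some $k_x$. Its loss on this family is therefore $\Omega(\sqrt J)$. ∎
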